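# On Fast Rates for Concave Utility Reinforcement Learning and Maximum Entropy Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies reinforcement learning with a concave utility and an entropy term, in an unknown episodic Markov decision process with $S$ states, $A$ actions and horizon $H$. The main example is maximum visitation entropy exploration, for which the best known sample complexity grows as $\epsilon^{-2}$. We analyze a batched mirror ascent method with a *non-adaptive* step size and *no confidence bonus*. For the visitation entropy, its regret over $T$ episodes is $O(H^3SA\log^4(THSA))$, and an $\epsilon$-optimal policy is found with $\tilde O(H^3SA/\epsilon)$ episodes. A lower bound of $\Omega(H^3SA/\epsilon)$ is also proven, so the minimax rate is determined in all four parameters up to logarithmic factors. The bounds need no reachability condition and have no burn-in term. For smooth concave utilities with entropy weight $\lambda$, the same analysis gives the optimal rate $\tilde\Theta(H^3SA/(\lambda\epsilon))$.

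## 1 Introduction

Many tasks in reinforcement learning (RL) are described by a concave function of the state-action distribution of a policy [Che19, ZODS21]. A prominent one is maximum entropy exploration [HKSV19], where an agent without rewards tries to spread its visits as evenly as the unknown dynamics allow. The standard methods are of Frank-Wolfe or game-theoretic type. They linearize the utility and pass the resulting reward to a planner.

This work concerns the number of episodes that the task requires. Tiapkin et al. [TBC+23] compared two objectives. For the entropy of the whole *trajectory*, which obeys a soft Bellman equation, they obtained the fast rate $\mathrm{poly}(S,A,H)/\epsilon$. For the *visitation* entropy, which is the sum over steps of the entropies of the state-action distributions, their bounds scale as $\epsilon^{-2}$. They left open the optimal rate, and in particular whether $1/\epsilon$ is attainable for the visitation entropy.

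There are two obstacles. The linearized reward depends on the unknown dynamics and changes during learning. Moreover, the optimal distribution may be arbitrarily close to the boundary of the simplex, where the curvature of the entropy is unbounded.

We show that the minimax sample complexity is $\tilde\Theta(H^3SA/\epsilon)$. The upper bound follows from a polylogarithmic regret bound for a simple algorithm that changes its policy only $\tilde O(H)$ times. To our knowledge, it is the first bound of order $o(\epsilon^{-2})$ for this problem. Table 1 gives a comparison.

| | Type | Episodes |
|---|---|---|
| [TBC+23], game-theoretic algorithm | upper bound | $\tilde O(\mathrm{poly}(H)S^2A/\epsilon^2)$ |
| [TBC+23], regularized variant | upper bound | $\tilde O(H^2SA/\epsilon^2+\mathrm{poly}(S,A,H)/\epsilon)$ |
| This work, Theorem 2 | upper bound | $\tilde O(H^3SA/\epsilon)$ |
| This work, Theorem 3 | lower bound | $\Omega(H^3SA/\epsilon)$ |

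*Table 1: Sample complexity of maximizing the visitation entropy.*

The analysis uses only a smoothness property in Hellinger distance. It therefore covers other concave utilities, and it gives the minimax rate of tabular entropy-regularized RL as a special case.

**Related Works.** Logarithmic regret is known for KL-regularized RL with a fixed reward [ZYX+25]. For nonlinear objectives, [BP17] proves fast rates in bandits when the optimum is interior, with constants that depend on its distance to the boundary.

Several of our ingredients come from earlier work. Mirror descent with the conditional entropy and its closed-form backward recursion appear in [NJG17, MBGO24], and the tempered policy update appears in [CCC+22]. The optimization argument is based on relative smoothness [BBT17, LFN18] and geometrically growing batches [FS12]. Treating an online linearization method as an inexact gradient method whose errors enter *squared* was done for Frank-Wolfe in [LWM15]. Rarely visited pairs are handled as in R-max [BT02], and the sample quotas are a form of the two-fold subsampling of [LSC+24]. Independence between steps is used to save a factor of $S$ in [ZCLD24, TCS25]. Our change of measure is PAC-Bayesian [Cat07], and the hard instances adapt those of [DMKV21]. The main new step is Proposition 1, which performs this change of measure on *stopped* trajectories and so removes the need for bonuses.

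**Notation.** We write $[n]=\{1,\dots,n\}$. The Shannon entropy is $\mathrm{Ent}$, the Kullback-Leibler divergence is $\mathrm{KL}$, and the Hellinger distance is $\rho(x,y)=\|\sqrt x-\sqrt y\|_2$. We use freely that $\rho$ is a metric, that it does not increase under marginalization, and that $\rho^2\le\mathrm{KL}$. The letters $c,C$ denote positive universal constants, and $\tilde O$ hides logarithmic factors.

## 2 Problem Setup and Algorithm

A Markov decision process (MDP) has state set $\mathcal S$ and action set $\mathcal A$ of sizes $S,A\ge2$, a fixed initial state $s_1$, and unknown transition kernels $p_h(\cdot|s,a)$ for $h\in[H]$. We write $p_hV(s,a)=\sum_{s'}p_h(s'|s,a)V(s')$.

A Markov policy $\pi=(\pi_h(a|s))$ induces a law $P^\pi$ on trajectories $(s_1,a_1,\dots,s_H,a_H)$. Let $d_h^\pi$ be the law of $(s_h,a_h)$. The symbol $E^\pi$ integrates over one such trajectory with everything else held fixed, while $\mathbb E$ integrates over the learner's data. Since the kernels cancel in likelihood ratios,
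$$\mathrm{KL}(P^\pi\|P^{\pi'})=E^\pi\sum_h\log\frac{\pi_h(a_h|s_h)}{\pi'_h(a_h|s_h)}.$$

Given known continuous concave utilities $U_h$ and a weight $\lambda\in(0,1]$, the learner maximizes
$$F(\pi)=\sum_{h=1}^HU_h(d_h^\pi)+\lambda R(\pi),\qquad R(\pi)=E^\pi\sum_{h=1}^H\log\frac1{\pi_h(a_h|s_h)}.\tag{1}$$
If $\lambda=1$ and $U_h(d)$ is the entropy of the state marginal of $d$, the chain rule gives $F(\pi)=\sum_h\mathrm{Ent}(d_h^\pi)$. This is the **visitation entropy**.

Fix a maximizer $\pi^\star$ and let $\Delta(\pi)=F(\pi^\star)-F(\pi)$. In episode $t$ the learner plays a policy $\pi^{(t)}$ and observes its transitions. The regret is
$$\mathcal R_T=\sum_{t=1}^T\Delta(\pi^{(t)}).$$

The algorithm accesses $U_h$ through a linearization $g_h[\nu]$ at a distribution $\nu$. This map and the constant $\Lambda$ are specified in H1 below. For $T\ge2$, set
$$B=2H\Lambda,\quad\gamma=\frac1{5B},\quad\ell=\lceil\log_2(T^2HSA)\rceil,\quad w_k=(1-\gamma\lambda)^{-k},\quad m_k=\lceil w_k\rceil.$$

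---

**Algorithm 1: Batched mirror ascent.**

Let $\pi^1$ be uniform. For stages $k=1,2,\dots$, stopping as soon as $T$ episodes have been played:

1. Play $\pi^k$ for $m_k$ episodes, and let $N_h(s,a)$ be the visit counts. Set
$$\nu_h=\frac{N_h+1}{m_k+SA},\qquad g_h=g_h[\nu_h],\qquad n_h(s,a)=N_h(s,a)\,\mathbf 1\{N_h(s,a)\ge\ell\}.$$
2. Play $\pi^k$ for $6m_k$ further episodes. From these, store the first $n_h(s,a)$ successor states of each $(h,s,a)$, padding arbitrarily if there are too few. When $n_h(s,a)>0$, let $\hat p_h(\cdot|s,a)$ be their empirical law.
3. Set $V_{H+1}=0$. For $h=H,\dots,1$, compute
$$Q_h(s,a)=g_h(s,a)+\begin{cases}\hat p_hV_{h+1}(s,a),&n_h(s,a)>0,\\ \max_{s'}V_{h+1}(s'),&n_h(s,a)=0,\end{cases}$$
$$V_h(s)=\frac1\gamma\log\sum_a\pi_h^k(a|s)^{1-\gamma\lambda}e^{\gamma Q_h(s,a)},$$
$$\pi_h^{k+1}(a|s)=\pi_h^k(a|s)^{1-\gamma\lambda}e^{\gamma(Q_h(s,a)-V_h(s))}.$$

---

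**Remark 1 (Complexity per stage).** Apart from evaluating the $g_h$, stage $k$ takes $O(Hm_k+HSA)$ operations. Only the policy is carried to the next stage.

**Remark 2 (Policy switches).** The schedule is fixed in advance. A completed stage has $w_k\le T$, so at most $5B\lambda^{-1}\log T$ stages are completed.

## 3 Main Results

We state the upper bounds first and then the matching lower bound. Supporting proofs are in the appendices.

### 3.1 Upper Bounds

The utilities are required to be smooth in Hellinger distance.

**H1.** There is $\Lambda\ge\max\{1,\log A\}$ with the following property. For every $h$ and every distribution $\nu$ on $\mathcal S\times\mathcal A$ with entries at least $1/(T+SA)$, the learner can compute $g=g_h[\nu]\in[0,\Lambda]^{\mathcal S\times\mathcal A}$ such that
$$0\le\langle g,d\rangle-U_h(d)\le\Lambda\,\rho^2(d,\nu)\qquad\text{for all distributions }d.$$

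The visitation entropy satisfies H1 with $\Lambda=4\log(T+SA)$; see Section 5. Nothing is assumed about the MDP. Since $\rho^2\le2$, H1 gives $-2\Lambda\le U_h\le\Lambda$. Together with $0\le R\le H\Lambda$, this shows that $\Delta(\pi)\le2B$ for every $\pi$.

**Regret Analysis.**

**Theorem 1.** *Assume H1. For every MDP and every $T\ge2$, Algorithm 1 satisfies*
$$\mathbb E\,\mathcal R_T\le3000\,\frac{\Lambda^2H^3SA\,\ell\log T}{\lambda}.$$
*For the visitation entropy, $\mathbb E\,\mathcal R_T=O(H^3SA\log^4(THSA))$.*

*Proof.* Call *ideal* the variant of Algorithm 1 in which the $n_h(s,a)$ stored successors are fresh independent draws from $p_h(\cdot|s,a)$. We use the following two facts.

**Lemma 1.** *Algorithm 1 and its ideal variant can be coupled so that they play the same $T$ policies with probability at least $1-1/T$.*

**Proposition 1.** *Assume H1, and let $D_k=\mathrm{KL}(P^{\pi^\star}\|P^{\pi^k})$. Every completed stage $k$ of the ideal variant satisfies*
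$$\mathbb E\,\Delta(\pi^{k+1})\le\frac{1-\gamma\lambda}{\gamma}\,\mathbb ED_k-\frac1\gamma\,\mathbb ED_{k+1}+\frac{7B\ell HSA}{m_k}.\tag{2}$$

Let $K$ be the stage containing episode $T$. Multiply (2) by $w_k$ and sum over $k<K$. The divergences telescope because $(1-\gamma\lambda)w_k=w_{k-1}$. Using $w_0=1$, $w_k\le m_k$, $D_1\le H\log A\le B/2$ and Remark 2, we obtain
$$\sum_{k<K}w_k\,\mathbb E\,\Delta(\pi^{k+1})\le\frac52B^2+\frac{35B^2\ell HSA\log T}{\lambda}.$$

Since $\gamma\le1/10$, stage $k+1$ has at most $7m_{k+1}\le21w_k$ episodes. Stage 1 has at most 14 episodes and costs at most $28B$. Failure of the coupling costs at most $2B$ in expectation. Therefore
$$\mathbb E\,\mathcal R_T\le30B+53B^2+\frac{735B^2\ell HSA\log T}{\lambda}\le\frac{750B^2\ell HSA\log T}{\lambda},$$
where we used $B\ge2$ and $\ell HSA\log T\ge11$. Substituting $B=2H\Lambda$ completes the proof. ∎

**Sample Complexity.** A policy $\hat\pi$ drawn uniformly from $\pi^{(1)},\dots,\pi^{(T)}$ satisfies $\mathbb E\Delta(\hat\pi)=\mathbb E\mathcal R_T/T$. Hence $\tilde O(\Lambda^2H^3SA/(\lambda\epsilon))$ episodes give an expected error of $\epsilon$.

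Raising the confidence needs some care, because evaluating a candidate policy to accuracy $\epsilon$ would cost order $\epsilon^{-2}$ episodes. Appendix D avoids this by comparing the candidates on common trajectories.

**Theorem 2.** *Consider the visitation entropy and let $\epsilon,\delta\in(0,1)$. There is a polynomial-time algorithm that, on every MDP, uses*
$$O\Big(\frac{H^3SA}{\epsilon}\log^5\frac{HSA}{\epsilon\delta}\Big)$$
*episodes and returns a Markov policy $\hat\pi$ with $\Delta(\hat\pi)\le\epsilon$ with probability at least $1-\delta$.*

### 3.2 Lower Bound

**Theorem 3.** *Let $H\ge8$, $S\ge4$ and $A\ge2$. Consider either*

*(a) the visitation entropy, for which $\lambda=1$; or*

*(b) any $\lambda\in(0,1]$, with $U_h(d)$ equal to the mass that $d$ gives to one designated state.*

*For every randomized adaptive learner that plays $T$ episodes and returns a policy $\hat\pi$, there is an MDP on which, with probability at least $1/7$,*
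$$\Delta(\hat\pi)\ge c\min\Big\{\lambda,\ \frac{H^3SA}{\lambda T}\Big\}.$$

Thus Theorem 2 is optimal up to logarithmic factors for all $\epsilon<c$ and $\delta<1/7$. Applying Theorem 3 to a uniformly chosen played policy gives a worst-case expected regret of $\Omega(\min\{\lambda T,H^3SA/\lambda\})$. In both cases this matches Theorem 1 up to logarithmic factors once $T\ge H^3SA/\lambda^2$. The exact powers of the logarithms remain undetermined.

## 4 Sketch of the Proof of Proposition 1

Define the Bellman error
$$\xi_h=Q_h-g_h-p_hV_{h+1}.\tag{3}$$
Step 3 is an *exact* mirror step in the true MDP for the perturbed reward $g+\xi$. The usual analysis of such a step gives the divergences in (2), a negative term of order $B\,\mathrm{KL}(P^{\pi^{k+1}}\|P^{\pi^k})$, and three errors.

The first error is the value of $\xi$ under $\pi^\star$. This policy is fixed, and each $\xi_h(s,a)$ is either centered or nonnegative. The term therefore has the favorable sign in expectation, with no bonus and no union bound over value functions.

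The second error comes from linearizing at $\nu_h$. By H1 it is a *squared* distance. The part due to the change of policy is absorbed by the negative term, and the sampling part is of order $1/m_k$.

The third error is the value of $\xi$ under $\pi^{k+1}$, which depends on the same noise. We change measure back to $\pi^k$ and pay again with the negative term. Along a fixed trajectory the noises form a martingale in reverse time, so their exponential moment is controlled by $\sum_h1/n_h(s_h,a_h)$. This sum is small on average, but on rare trajectories it can be nearly of order $H$, which makes the moment too large. We therefore stop the trajectory when the sum reaches one, and bound the remaining value by $B$. The stop occurs with probability $\tilde O(HSA/m_k)$, which gives the last term of (2).

## 5 Examples

### 5.1 Example: Maximum entropy exploration

We need a standard comparison of divergences (cf. [BM98]).

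**Lemma 2.** *If $x,y$ are distributions and all entries of $y$ are at least $1/\beta$, where $\beta\ge4$, then $\mathrm{KL}(x\|y)\le4\log\beta\cdot\rho^2(x,y)$.*

*Proof.* Write $\mathrm{KL}(x\|y)=\sum_iy_i\phi(x_i/y_i)$ with $\phi(z)=z\log z-z+1$. For $z\le4$, the inequality $\log z\le2(\sqrt z-1)$ gives
$$\phi(z)\le(2\sqrt z+1)(\sqrt z-1)^2\le5(\sqrt z-1)^2.$$
For $4\le z\le\beta$, we have $\phi(z)\le z\log\beta\le4\log\beta\,(\sqrt z-1)^2$. Finally, $5\le4\log\beta$. ∎

Take $g_h[\nu](s,a)=-\log\sum_{a'}\nu(s,a')$. Then $\langle g,d\rangle-U_h(d)$ is the KL divergence between the state marginals of $d$ and $\nu$. Lemma 2 gives H1 with $\Lambda=4\log(T+SA)$.

### 5.2 Example: Entropy-regularized RL and smooth utilities

For known rewards $r_h\in[0,1]^{\mathcal S\times\mathcal A}$ and $U_h(d)=\langle r_h,d\rangle$, H1 holds with $g_h=r_h$ and $\Lambda=\max\{1,\log A\}$. Theorems 1 and 3(b) show that an expected error $\epsilon\le c\lambda$ takes $\tilde\Theta(H^3SA/(\lambda\epsilon))$ episodes.

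More generally, suppose that $|U_h|\le G$ and $\|\nabla U_h\|_\infty\le G$, and that $\nabla U_h$ is $G$-Lipschitz from $\ell_1$ to $\ell_\infty$. Add $3G$ to $U_h$, which does not change $\Delta$. On the simplex, the tangent plane at $\nu$ then equals $\langle g,\cdot\rangle$ with entries of $g$ in $[0,6G]$. The remainder is at most $\frac G2\|d-\nu\|_1^2\le2G\rho^2(d,\nu)$, so H1 holds with $\Lambda=\max\{1,\log A,6G\}$.

## Appendix A. Proof of Lemma 1

For each stage and each $(h,s,a)$, prepare an independent infinite list of i.i.d. draws from $p_h(\cdot|s,a)$. In Step 2, let the $j$th visit to $(h,s,a)$ read the $j$th entry. This generates episodes with the correct law. The ideal variant uses the first $n_h(s,a)$ entries whether or not they were read. The two algorithms agree until some quota is not filled.

Fix a stage and a triple, and condition on the previous stages. The visit counts in Steps 1 and 2 are independent, with laws $N\sim\mathrm{Bin}(m,x)$ and $N'\sim\mathrm{Bin}(6m,x)$ for $m=m_k$ and $x=d_h^{\pi^k}(s,a)$. Hence
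$$\mathbb P(N\ge\ell,\ N'<N)\le\mathbb E\big[2^{N-\ell}2^{N-N'}\big]=2^{-\ell}(1+3x)^m(1-x/2)^{6m}\le2^{-\ell}.$$
A union bound over at most $T$ stages and $HSA$ triples gives a failure probability of at most $THSA\,2^{-\ell}\le1/T$. ∎

## Appendix B. Proof of Proposition 1

Write $\pi,P,E,d_h,D,m$ for the quantities at stage $k$, and $\pi',P',E',d'_h,D'$ for those of $\pi^{k+1}$. Let $\mathcal G$ contain the previous stages and Step 1 of stage $k$. Then $\pi$, $\nu_h$, $g_h$ and $n_h$ are $\mathcal G$-measurable. All policies of the algorithm have full support, so the divergences below are finite.

Since $1\le\sum_a\pi_h(a|s)^{1-\gamma\lambda}\le A^{\gamma\lambda}$, we have
$$\min_aQ_h(s,a)\le V_h(s)\le\max_aQ_h(s,a)+\lambda\log A.$$
Backward induction gives $0\le Q_h,V_h\le2\Lambda(H-h+1)\le B$.

Given $\mathcal G$, the function $V_{h+1}$ depends only on the successors stored for steps after $h$. The errors (3) thus have two properties.

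- **(i)** If $n_h(s,a)=0$, then $\xi_h(s,a)\ge0$.
- **(ii)** If $n=n_h(s,a)>0$, condition on $\mathcal G$ and on the successors stored for steps after $h$. Then $\xi_h(s,a)$ is the average of $n$ independent centered variables with range at most $B$. Its conditional mean is zero. By Hoeffding's lemma, the conditional mean of $e^{\xi_h(s,a)/B}$ is at most $e^{1/(8n)}$.

Put $L_h=\log(\pi'_h/\pi_h)$ and $\kappa=1/\gamma-\lambda\ge4B$. The update rule says that, at every $(s,a)$,
$$V_h=Q_h-\lambda\log\pi_h-L_h/\gamma=Q_h-\lambda\log\pi'_h-\kappa L_h.\tag{4}$$
Along a trajectory, these functions are evaluated at $(s_h,a_h)$. We bound $v=V_1(s_1)$ from both sides.

**Step 1: the comparator.** Insert (3) in the first form of (4), integrate under $P^{\pi^\star}$, and sum over $h$. The values telescope, leaving
$$v=\sum_h\langle d_h^{\pi^\star},g_h+\xi_h\rangle+\lambda\big(R(\pi^\star)+D\big)-\frac{D-D'}{\gamma}.$$
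By H1, $\langle d_h^{\pi^\star},g_h\rangle\ge U_h(d_h^{\pi^\star})$. By (i) and (ii), $\mathbb E\xi_h(s,a)\ge0$. Therefore
$$\mathbb Ev\ge F(\pi^\star)-\kappa\,\mathbb ED+\gamma^{-1}\mathbb ED'.\tag{5}$$

**Step 2: stopping.** Let $u_h(s,a)=1/\max\{n_h(s,a),1\}$. For a trajectory, define
$$Z=\sum_{h=1}^Hu_h,\qquad\tau=\min\Big\{h\le H:\sum_{j\le h}u_j\ge1\Big\},$$
with $\tau=H+1$ if the set is empty. Let $\mathcal E=\{\tau\le H\}=\{Z\ge1\}$ and $\zeta=E[Z]$. These objects are determined by $\mathcal G$, and $P(\mathcal E)\le\zeta$. Moreover, $\sum_{h<\tau}u_h<1$, so $n_h(s_h,a_h)>0$ for every $h<\tau$.

Let $\bar P$ and $\bar P'$ be the laws of the stopped trajectory $(s_h,a_h)_{h\le\tau\wedge H}$ under $P$ and $P'$. Their divergence is
$$\bar D:=\mathrm{KL}(\bar P'\|\bar P)=E'\sum_{h\le\tau\wedge H}L_h.$$

Multiply the second form of (4) by $\mathbf 1\{\tau\ge h\}$, and expand $Q_h$ by (3) only on $\{\tau>h\}$. This event is determined by the trajectory up to $(s_h,a_h)$, so
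$$E'\big[\mathbf 1\{\tau>h\}\,p_hV_{h+1}\big]=E'\big[\mathbf 1\{\tau\ge h+1\}\,V_{h+1}(s_{h+1})\big].$$
Summing over $h$ gives
$$v=E'\Big[\sum_{h<\tau}(g_h+\xi_h)-\lambda\sum_{h\le\tau\wedge H}\log\pi'_h+\mathbf 1_{\mathcal E}Q_\tau\Big]-\kappa\bar D.$$
Let $X=\sum_{h<\tau}\xi_h+B\mathbf 1_{\mathcal E}$. Since $g_h\ge0$, $-\log\pi'_h\ge0$ and $Q_\tau\le B$,
$$v\le\sum_h\langle d'_h,g_h\rangle+\lambda R(\pi')+E'[X]-\kappa\bar D.\tag{6}$$

**Step 3: the linearization error.** Trajectories outside $\mathcal E$ are unchanged by stopping. Hence
$$\rho^2(P',P)\le\rho^2(\bar P',\bar P)+P'(\mathcal E)+P(\mathcal E).$$
The event $\mathcal E$ is determined by the stopped trajectory, so $\sqrt{P'(\mathcal E)}\le\sqrt{P(\mathcal E)}+\rho(\bar P',\bar P)$. As $\rho^2(\bar P',\bar P)\le\bar D$, we obtain $\rho^2(P',P)\le3\bar D+3\zeta$.

Now $\rho^2(d'_h,\nu_h)\le2\rho^2(P',P)+2\rho^2(d_h,\nu_h)$. Applying H1 and $B=2H\Lambda$ yields
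$$\sum_h\langle d'_h,g_h\rangle+\lambda R(\pi')\le F(\pi')+3B\bar D+3B\zeta+2\Lambda\sum_h\rho^2(d_h,\nu_h).\tag{7}$$

**Step 4: the noise under the new policy.** For fixed data, $X$ is a function of the stopped trajectory. The Donsker-Varadhan inequality gives
$$E'[X]\le B\bar D+B\log E[e^{X/B}].$$

Fix a trajectory and condition on $\mathcal G$, which fixes $\tau$. The error $\xi_h$ does not depend on successors stored for earlier steps. We can therefore integrate out the stored successors in the order $h=1,2,\dots,\tau-1$, using (ii) each time:
$$\mathbb E[e^{X/B}\mid\mathcal G]\le\exp\Big(\frac18\sum_{h<\tau}u_h+\mathbf 1_{\mathcal E}\Big)\le\exp\Big(\frac98\min\{Z,1\}\Big)\le1+3Z.$$
The last inequality follows from convexity and $e^{9/8}<4$. Since $P$ is $\mathcal G$-measurable, Jensen's inequality and Fubini's theorem give
$$\mathbb E\big[\log E[e^{X/B}]\mid\mathcal G\big]\le\log(1+3\zeta)\le3\zeta.$$
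Thus
$$\mathbb E\,E'[X]\le B\,\mathbb E\bar D+3B\,\mathbb E\zeta.\tag{8}$$

**Step 5: the counts.** For $N\sim\mathrm{Bin}(m,x)$ we have $\mathbb E[x/(N+1)]\le1/(m+1)$. The definition of $n_h$ and the bound $\ell\ge2$ give $u_h\le\ell/(N_h+1)$. Consequently,
$$\mathbb E\zeta=\sum_{h,s,a}\mathbb E[d_h(s,a)u_h(s,a)]\le\frac{\ell HSA}{m}.$$
Bounding $\rho^2$ by the $\chi^2$ divergence and using the same binomial inequality,
$$\mathbb E\rho^2(d_h,\nu_h)\le\mathbb E\sum_{s,a}\frac{d_h(s,a)^2}{\nu_h(s,a)}-1\le\frac{m+SA}{m+1}-1\le\frac{SA}{m}.$$

Substitute these bounds, (7) and (8) into (6):
$$\mathbb Ev\le\mathbb EF(\pi')+(4B-\kappa)\,\mathbb E\bar D+\frac{6B\ell HSA+BSA}{m}\le\mathbb EF(\pi')+\frac{7B\ell HSA}{m}.$$
Comparing with (5) proves (2). ∎

## Appendix C. A growth inequality

The remaining proofs use the following fact.

**Lemma 3.** *Every Markov policy satisfies $\Delta(\pi)\ge\lambda\,\mathrm{KL}(P^\pi\|P^{\pi^\star})$.*

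*Proof.* For $\alpha\in(0,1)$, the distributions $d_h^\alpha=(1-\alpha)d_h^{\pi^\star}+\alpha d_h^\pi$ satisfy the flow equations of the MDP. They are therefore generated by the Markov policy $\pi_h^\alpha(a|s)\propto d_h^\alpha(s,a)$, defined arbitrarily at states of zero mass. Expanding $R(\pi^\alpha)=\sum_h\langle d_h^\alpha,-\log\pi_h^\alpha\rangle$ gives
$$R(\pi^\alpha)=(1-\alpha)\big[R(\pi^\star)+\mathrm{KL}(P^{\pi^\star}\|P^{\pi^\alpha})\big]+\alpha\big[R(\pi)+\mathrm{KL}(P^\pi\|P^{\pi^\alpha})\big].$$
By concavity of the $U_h$,
$$F(\pi^\star)\ge F(\pi^\alpha)\ge(1-\alpha)F(\pi^\star)+\alpha F(\pi)+\alpha\lambda\,\mathrm{KL}(P^\pi\|P^{\pi^\alpha}).$$
Hence $\Delta(\pi)\ge\lambda\,\mathrm{KL}(P^\pi\|P^{\pi^\alpha})$. As $\alpha\to0$, the policy $\pi^\alpha$ converges to $\pi^\star$ at every state reached by $\pi^\star$, so $P^{\pi^\alpha}\to P^{\pi^\star}$. Lower semicontinuity of KL concludes the proof. ∎

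## Appendix D. Proof of Theorem 2

Let $\iota=\log(HSA/(\epsilon\delta))$ and $J=\lceil\log_2(3/\delta)\rceil$.

**Candidates.** Run Algorithm 1 independently $J$ times, and draw one played policy uniformly from each run. By Theorem 1, a run length of $O(H^3SA\iota^4/\epsilon)$ makes each expected error at most $\epsilon/16$. Write $P_j$, $d_{j,h}$, $F_j$ and $\Delta_j$ for the quantities of candidate $j$.

By Markov's inequality and independence, with probability at least $1-\delta/3$ some candidate $o$ has $\Delta_o\le\epsilon/8$. We condition on such a list of candidates.

**Scores.** Play each candidate for $n_1$ episodes, and form $\nu_{j,h}=(N_{j,h}+1)/(n_1+SA)$ from its visit counts. Let $L=\log(n_1+SA)$.

For $N\sim\mathrm{Bin}(n_1,y)$, Chernoff's bound and $\mathrm{KL}\ge\rho^2$ give
$$\mathbb P\big(|\sqrt{N/n_1}-\sqrt y|\ge\sqrt{x/n_1}\big)\le2e^{-x}.$$
Also, $\rho^2(\nu_{j,h},N_{j,h}/n_1)\le\|\nu_{j,h}-N_{j,h}/n_1\|_1\le2SA/n_1$. Take $x=\log(6JHSA/\delta)$. With probability at least $1-\delta/3$, we have $\rho^2(d_{j,h},\nu_{j,h})\le(2x+4)SA/n_1$ for all $j$ and $h$. A choice $n_1=O(HSA\iota^2/\epsilon)$ then ensures
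$$\sum_h\rho^2(d_{j,h},\nu_{j,h})\le\frac{\epsilon}{32L}\qquad\text{for all }j.\tag{9}$$

Condition on estimates satisfying (9). Define the score of a trajectory by
$$G_j=-\sum_h\log\nu_{j,h}(s_h,a_h)\in[0,HL].$$
By Lemma 2,
$$0\le E_{P_j}[G_j]-F_j=\sum_h\mathrm{KL}(d_{j,h}\|\nu_{j,h})\le\epsilon/8.\tag{10}$$

**Selection.** Draw $n_2$ trajectories from $P_{\rm mix}=J^{-1}\sum_jP_j$ by playing a uniformly random candidate in each episode. The weights $W_j=P_j/P_{\rm mix}\le J$ are computable because the kernels cancel. Return the candidate with the largest empirical mean of $W_jG_j$.

Fix $j$ with $\Delta_j>\epsilon$, and put
$$Y=W_jG_j-W_oG_o=(W_j-W_o)G_j+W_o(G_j-G_o).$$
Then $|Y|\le JHL$, and (10) gives $E_{\rm mix}Y\le-\Delta_j+\epsilon/4\le-\Delta_j/2$.

We next bound the second moment. Lemma 3 gives $\rho^2(P_j,P_o)\le2\Delta_j+2\Delta_o\le4\Delta_j$. Since $(\sqrt{P_j}+\sqrt{P_o})^2\le2JP_{\rm mix}$,
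$$E_{\rm mix}(W_j-W_o)^2\le2J\rho^2(P_j,P_o)\le8J\Delta_j.$$

For $x,y\in[e^{-L},1]$ we have $\sqrt{x\wedge y}\,|\log(x/y)|\le2|\sqrt x-\sqrt y|$ and $|\log(x/y)|\le L$. Thus, for every $z\ge0$,
$$\sqrt z\,|\log(x/y)|\le(L+2)\big(|\sqrt z-\sqrt x|+|\sqrt x-\sqrt y|\big).$$
Apply this entrywise with $(z,x,y)=(d_{o,h},\nu_{o,h},\nu_{j,h})$. By (9) and the triangle inequality,
$$\rho(d_{o,h},\nu_{o,h})+\rho(\nu_{o,h},\nu_{j,h})\le5\sqrt{\Delta_j}.$$
Cauchy-Schwarz over $h$ now yields
$$E_{\rm mix}\big[W_o^2(G_j-G_o)^2\big]\le JH\sum_h\Big\langle d_{o,h},\log^2\frac{\nu_{o,h}}{\nu_{j,h}}\Big\rangle\le25JH^2(L+2)^2\Delta_j.$$

Therefore $E_{\rm mix}Y^2\le CJH^2L^2\Delta_j$. By Bernstein's inequality, the empirical mean of $Y$ is nonnegative with probability at most $\exp(-cn_2\epsilon/(JH^2L^2))$. This is at most $\delta/(3J)$ for a choice $n_2=O(H^2\iota^4/\epsilon)$.

A union bound shows that, with overall probability at least $1-\delta$, no candidate with error above $\epsilon$ is returned. The total number of episodes is $O(H^3SA\iota^5/\epsilon)$. ∎

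## Appendix E. Proof of Theorem 3

**The instances.** There are three special states, called *wait*, *good* and *bad*, and $S_0=S-3$ decision states. In case (b), the designated state is *good*. Let
$$I=\{3,\dots,\lfloor H/2\rfloor\},\qquad A_0=\lfloor A/2\rfloor,\qquad M=|I|S_0A_0,$$
$$q=\frac1{8|I|S_0},\qquad\eta=\min\Big\{\frac{\lambda}{2H},\sqrt{\frac M{8T}}\Big\}.$$
Note that $M\ge cHSA$ and $\eta\le1/16$.

An episode starts in *wait*. The first transition leads to *bad*, *good* or *wait* with probabilities $3/4$, $1/8$ and $1/8$. The states *good* and *bad* are absorbing. For $h\in I$, an agent in *wait* at step $h-1$ moves to each decision state with probability $1/(S_0\,|\{h'\in I:h'\ge h\}|)$, and otherwise stays.

These transitions ignore the action. Under every policy, each $(h,i)\in I\times[S_0]$ is therefore visited with probability $q$.

At $(h,i)$, action $a$ leads to *good* with probability $1/2+\theta_{h,i,a}$ and to *bad* otherwise. Instances are indexed by $z\in\{\pm1\}^{I\times[S_0]\times[A_0]}$, with
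$$\theta_{h,i,2j-1}=z_{hij}\,\eta,\qquad\theta_{h,i,2j}=-z_{hij}\,\eta.$$
An unpaired action has $\theta=0$. Transitions from unreachable states are fixed arbitrarily.

**The optimal policy.** We claim that
$$\pi_h^\star(a|i)\propto e^{b_h\theta_{h,i,a}}\quad\text{for some }b_h\in\Big[\frac H{2\lambda},\frac{2H}\lambda\Big],\tag{11}$$
where $b_h$ may depend on $z$.

The optimal policy is uniform in *good* and *bad*, since actions there affect only $R$. Now vary $\pi_h(\cdot|i)$ alone. Its direct contribution to $F$ is $\lambda q\,\mathrm{Ent}(\pi_h(\cdot|i))$. Its only other effect is to shift a mass $q\langle\pi_h(\cdot|i),\theta_{h,i}\rangle$ from *bad* to *good* at all later steps.

At those steps the mass of *good* lies in $[1/8,1/4]$ and that of *bad* lies in $[3/4,7/8]$. The utilities thus have finite derivatives, while the entropy has infinite slope at zero, so the optimum is interior. Its first-order condition gives the form (11) with
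$$\text{(a)}\quad b_h=\sum_{h'>h}\log\frac{P^{\pi^\star}(s_{h'}=\textit{bad})}{P^{\pi^\star}(s_{h'}=\textit{good})},\qquad\qquad\text{(b)}\quad b_h=\frac{H-h}\lambda.$$
The logarithms lie in $[\log3,\log7]\subset[1,2]$, and $H/2\le H-h\le H$. This proves the claim.

**From error to testing.** Let $\hat z_{hij}$ be the sign of $\hat\pi_h(2j-1|i)-\hat\pi_h(2j|i)$, with ties resolved as $+1$. Let $W$ count the coordinates where $\hat z\ne z$.

Since $b_h\eta\le1$, the normalizing constant in (11) is at most $eA$. A pair of actions with the wrong sign therefore contributes to $\rho^2(\hat\pi_h(\cdot|i),\pi_h^\star(\cdot|i))$ at least
$$\frac12\Big(\sqrt{\pi_h^\star(2j-1|i)}-\sqrt{\pi_h^\star(2j|i)}\Big)^2\ge\frac{(e^{b_h\eta/2}-e^{-b_h\eta/2})^2}{2eA}\ge\frac{H^2\eta^2}{8eA\lambda^2}.$$
By Lemma 3 and the chain rule,
$$\Delta(\hat\pi)\ge\lambda q\sum_{h,i}\rho^2\big(\hat\pi_h(\cdot|i),\pi_h^\star(\cdot|i)\big)\ge\frac{qH^2\eta^2}{8eA\lambda}\,W.\tag{12}$$

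**Information bound.** We finish with Assouad's argument. Let $\mathbb P_z$ be the law of the whole interaction. Let $z^{(x)}$ be $z$ with coordinate $x$ flipped, and let $N_x$ count the plays of the corresponding two actions. Each episode visits at most one decision state, and does so with probability $1/8$. Hence $\sum_x\mathbb E_zN_x\le T/8$.

The KL divergence between the Bernoulli laws with means $1/2\pm\eta$ is at most $4\eta^2/(1/4-\eta^2)\le17\eta^2$. The chain rule for adaptive experiments gives
$$\frac1M\sum_x\mathrm{KL}(\mathbb P_z\|\mathbb P_{z^{(x)}})\le\frac{17\eta^2T}{8M}<\frac12.$$
By the inequalities of Pinsker and Jensen, the total variation distance between $\mathbb P_z$ and $\mathbb P_{z^{(x)}}$ is at most $1/2$ on average over $x$.

For uniform $z$, the average probability of a sign error is thus at least $1/4$, so $\mathbb EW\ge M/4$. Since $W\le M$, some $z$ satisfies $\mathbb P_z(W\ge M/8)\ge1/7$. On this event, (12) and $qM/A=A_0/(8A)\ge1/24$ give
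$$\Delta(\hat\pi)\ge\frac{H^2\eta^2}{1536\,e\lambda}\ge c\min\Big\{\lambda,\frac{H^3SA}{\lambda T}\Big\}.\qquad∎$$

In case (a), the bound also covers mixtures and history-dependent output policies. Such a policy has the same visitation entropy as the Markov policy formed from its conditional action laws. At the decision states these laws do not depend on $z$, because the preceding transitions do not. So $\hat z$ is still a function of the learner's output.
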